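# Sharpness-Aware Minimization Learns Fast and Slow Features Simultaneously in a Sharp Window of Radii

Claude

*Autonomous unpublished manuscript*

## Abstract

Can sharpness-aware minimization (SAM) remove the simplicity bias of gradient descent (GD), rather than only reduce it? For a two-layer CNN with a fast-learnable and a slow-learnable feature, Nguyen, Haddad, Gan and Mirzasoleiman proved that the gap between the features is smaller under SAM than under GD early in training. We determine the strength of this effect in the same model, for standard discrete-time SAM from Gaussian initialization. Under polylogarithmic separation conditions, there is an explicit window of perturbation radii with asymptotically exact endpoints. Inside it, the ratio of the two learning times tends to one. Outside it, and in particular for GD, the ratio diverges. The window is nonempty when noise dominates the initial gradient.

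When few examples lack the fast feature, the same endpoints mark a transition in test error. Inside the window the error is superpolynomially small. Outside it, the network is at chance on those examples for superpolynomially many iterations. No upsampling or adaptive reweighting allows GD to avoid this failure.

## 1 Introduction

A network that fits most of its training data with one easy feature receives little gradient toward other features. Nguyen et al. [1] proposed that SAM [2] generalizes well because it weakens this bias. Let $S_e,S_d$ be the alignments of a two-layer CNN with a fast and a slow feature under SAM, and let $G_e,G_d$ be the alignments under GD. Their main result [1, Theorem 3.4] is that, for a small radius and until the fast feature is learned,

$$S_e^{(t)}-S_d^{(t)}<G_e^{(t)}-G_d^{(t)}.\tag{1}$$

Inequality (1) does not give the size of the effect. Its proof shows that SAM trails GD on both features, and it assumes that every filter starts positively aligned with both. It also leaves open whether SAM ever learns a feature that GD misses, or has lower test error.

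We address these questions by letting the radius $\rho$ exceed the initialization scale. We identify two radii $\rho_-,\rho_+$ and prove three results, under conditions stated in Section 3.

1. For $\rho$ between $\rho_-$ and $\rho_+$, SAM learns both features at the same time, up to a factor $1+o(1)$. Below $\rho_-$ or above $\rho_+$, the ratio of the learning times diverges, as it does for GD.
2. Suppose the fraction $1-\alpha$ of examples without the fast feature is small. Then the test error is superpolynomially small inside the window and at least $(1-o(1))(1-\alpha)/2$ outside it, even with early stopping.
3. The same lower bound holds for GD under every reweighting of the training set.

The effect relies on the noise patches. They hold SAM's gradient normalization nearly constant, which creates a level at which the fast feature stops growing. While it waits there, every training example keeps teaching the slow feature.

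## 2 Related Works

**SAM and feature learning.** The closest work is [1], whose model we use. Nguyen, Li, Zheng and Mirzasoleiman [3] compare single early updates in a variant of it. They show that SAM reduces the gradient along noise and that upsampling increases it. Gangavarapu et al. [4] show that SAM raises the entropy of feature learning times in linear attention, using a first-order approximation and a radius below the initialization scale. Springer et al. [5] study balanced feature learning mainly through experiments.

Chen et al. [6] prove a test-error separation between SGD and SAM followed by SGD in a ReLU CNN. Their data have one feature, and SAM helps by deactivating neurons on noise. Our separation comes from competition between two features, and we locate both ends of the range of radii that produces it.

**Stalling of SAM.** It is known that SAM can stall away from stationary points of the loss [7, 8]. The nearest precursor of our barrier is due to Moon, Si and Yun [9]. For a diagonal linear network of odd depth trained on one example, they show that $\ell_\infty$-SAM flow stops weights initialized below $\rho$ at the level $\rho$. They also show that the normalization of $\ell_2$-SAM can favor minor coordinates at depth two. Our barrier is shared by all filters, is sustained by noise, and is eventually lifted by the slow feature.

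**Simplicity bias and memorization.** We use the signal–noise decomposition of Cao et al. [10] and a form of the tensor power argument of Allen-Zhu and Li [11]. Deng et al. [12] analyze competing features under GD in the cubic CNN. Lu et al. [13] show that oscillation at a large learning rate lets SGD learn a weak feature that it otherwise misses. Limits of reweighting were observed by Byrd and Lipton [14] and proved for linear models and wide networks by Zhai et al. [15].

## 3 Theoretical Analysis: SAM Can Learn Both Features at Once

### 3.1 Theoretical Settings

**Notation.** Limits are taken as the dimension $d\to\infty$, and w.h.p. means with probability $1-o(1)$. The number of filters satisfies $\log^2d\le J\le\operatorname{polylog}(d)$. We fix a sufficiently large absolute constant $C$ and write $x\ll y$ for $J^Cx\le y$. The notation $\tilde O$ hides powers of $J$ whose exponents do not depend on $C$. We fix $\epsilon\in(0,1)$, on which implicit constants may depend.

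**Definition 3.1 (Data distribution [1]).** Let $v_e,v_d\in\mathbb R^d$ be orthonormal, and let $Q$ project onto their orthogonal complement. The label $y$ is uniform on $\{\pm1\}$. The input consists of $P\ge3$ patches in any order:

- the slow feature $\beta_dyv_d$;
- the fast feature $\beta_eyv_e$, replaced by $0$ with probability $1-\alpha$;
- $P-2$ independent noise patches with law $\mathcal N(0,Q/d)$.

The noise level of [1] is normalized to one. As in [1], exactly $\alpha N$ of the $N$ training examples contain the fast feature. We call these examples *fast* and the others *slow*. The training set has $M=N(P-2)$ noise patches.

**Two-layer CNN.** The network is

$$f(x;W)=\sum_{j=1}^J\sum_{p=1}^P\langle w_j,x^{(p)}\rangle^3,$$

with independent $\mathcal N(0,\sigma_0^2)$ initial weights. Its test error is $\operatorname{Err}(W)=\Pr[yf(x;W)\le0]$.

### 3.2 Training with GD and SAM

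Let $\mathcal L_i(W)=\log(1+e^{-y_if(x_i;W)})$ and $\mathcal L=\frac1N\sum_i\mathcal L_i$. SAM with radius $\rho$ is

$$\hat W^{(t)}=W^{(t)}+\rho\frac{\nabla\mathcal L(W^{(t)})}{\|\nabla\mathcal L(W^{(t)})\|_F},\qquad W^{(t+1)}=W^{(t)}-\eta\nabla\mathcal L(\hat W^{(t)}).$$

GD is the case $\rho=0$.

**Assumption 3.2.**

1. $\frac12\le\alpha<1$, $\beta_e\le1$ and $0<\eta\le1$.
2. $1/N\ll\beta_d^3\ll\alpha\beta_e^3$.
3. $M/\sqrt d\ll\sigma_0$ and $\max\{M,\rho/\sigma_0\}\le Z:=\sigma_0^{-1/C}$.

The second condition orders the growth rates of the noise, the slow feature and the fast feature. The third is a high-dimension, small-initialization condition of the kind used in [10]. For polylogarithmic $M$, it allows the scale $\sigma_0^2=\operatorname{polylog}(d)/d$ of [1].

### 3.3 Comparing the Learning Times of the Two Features

For $k\in\{e,d\}$, define the alignment, the contribution to the margin, and the learning time by

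$$S_k^{(t)}=\max_j\langle w_j^{(t)},v_k\rangle,\qquad F_k^{(t)}=\beta_k^3\sum_j\langle w_j^{(t)},v_k\rangle^3,\qquad T_k=\inf\{t:F_k^{(t)}\ge1\}.$$

We write $G_k^{(t)}$ for the alignment under GD from the same initialization. Put

$$\kappa=\frac{\alpha\beta_e^3}{\beta_d^3},\qquad R=\frac{\sqrt M}{N\alpha\beta_e^3},\qquad T^\star=\frac{2}{3\eta\beta_d^3\sigma_0\sqrt{2\log J}}.$$

The quantity $R$ compares the noise part of the initial gradient with its fast-feature part. The two critical radii are

$$\rho_-=6^{1/4}\sigma_0\sqrt{JR},\qquad \rho_+=\sigma_0R\sqrt{\frac{3J}{2\log J}}.\tag{2}$$

**Theorem 3.3 (GD, and SAM outside the window).** Under Assumption 3.2, let $0\le\rho\le(1-\epsilon)\rho_-$ or $\rho\ge(1+\epsilon)\rho_+$. Then w.h.p.

$$T_e=\tilde O(T^\star/\kappa),\qquad T_d\ge(1-o(1))\frac{T^\star}{1-\alpha},\qquad S_d^{(T_e)}=(1+o(1))S_d^{(0)}.$$

In particular, $T_d/T_e\to\infty$.

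**Theorem 3.4 (SAM inside the window).** Under Assumption 3.2, let $(1+\epsilon)\rho_-\le\rho\le(1-\epsilon)\rho_+$ and

$$\frac{\sigma_0^2}{(1-\alpha)^2\kappa}\ll\rho^2\ll\kappa\rho_-^2.\tag{3}$$

Then w.h.p.:

1. $T_e=(1+o(1))T^\star$ and $T_d=(1+o(1))T^\star$.
2. $\rho\sqrt\kappa/J\le S_d^{(T_e)}\le7\rho\sqrt\kappa$.
3. Inequality (1) holds for all $1\le t\le(1-\epsilon)T^\star$.

The proofs are in Appendices A.3 and A.4.

**Discussion.** Condition (3) holds throughout the window if $R\ll\kappa$ and $1\ll(1-\alpha)^2\kappa R$. The two theorems then classify every admissible radius outside arbitrarily small relative neighborhoods of $\rho_\pm$, so both constants in (2) are sharp.

Parts 1 and 2 cannot be explained by SAM merely running more slowly. Part 2 compares the algorithms at equal progress on the fast feature. Part 1 shows that SAM learns the slow feature sooner than GD, by a factor of at least $(1-o(1))/(1-\alpha)$.

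For intuition, let $a_j=\langle w_j,v_e\rangle/\sigma_0$ and $\varrho=\rho/\sigma_0$. In rescaled time, early training approximately follows

$$\dot a_j=a_j^2(1-a_j/h)^2,\qquad \varrho^2h^2=\Gamma^2+\sum_ja_j^4,$$

where $\Gamma^2=3JR^2$ comes from the noise. A filter below $h$ stalls there. All filters start below $h$ when $\rho<\rho_+$. The roughly $J/2$ positive filters can all rest at $h$ when $\varrho^2h^2=\Gamma^2+Jh^4/2$ has a solution, which means $\rho\ge\rho_-$. Because $h$ is a double root, even a small downward drift of $h$ could let a filter through. The main step of the proof controls this drift.

Next, we turn to generalization. We consider the case in which the slow examples alone are too few to teach the slow feature:

$$(1-\alpha)N\beta_d^3\ll1.\tag{4}$$

**Theorem 3.5 (In-distribution generalization).** Let $T_{\max}=\lfloor d^{\log d}/\eta\rfloor$. The following hold w.h.p.

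1. In the setting of Theorem 3.4, the training loss tends to zero as $t\to\infty$, and $\operatorname{Err}(W^{(t)})\le e^{-1/\sigma_0}$ for every $t\ge T_d$.
2. In the setting of Theorem 3.3, if (4) holds, then $\operatorname{Err}(W^{(t)})\ge(1-o(1))(1-\alpha)/2$ for every $t\le T_{\max}$.

**Discussion.** The conditions are compatible. Take

$$P=3,\quad\beta_d^3=N^{-0.95},\quad\alpha\beta_e^3=N^{-0.6},\quad1-\alpha\asymp N^{-0.1},\quad\sigma_0=N^2/\sqrt d,$$

with $N$ a large power of $\log d$ or a small power of $d$. Then $R=N^{0.1}$ and $\kappa=N^{0.35}$. Condition (4) holds, and (3) holds on the whole window. One may instead take $\beta_e=1$, $P\asymp N^{1.2}$ and $\sigma_0=N^3/\sqrt d$, with the same $\beta_d$ and $\alpha$.

**Remark.** The window is nonempty exactly when $R>\frac{2\sqrt6}{3}\log J$. If $R\le\log J$, as happens for $P=3$ and constant $\beta_e$, then Theorem 3.3 covers every admissible radius. It also always covers the radii $\rho\le\sigma_0$ considered in [1]. Under Assumption 3.2, the effect expressed by (1) is therefore too small in these cases to synchronize the features.

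## 4 Upsampling Does Not Reproduce the Gain

The method USEFUL of [1] imitates SAM by duplicating slow examples. Consider the more general update

$$W^{(t+1)}=W^{(t)}-\eta\sum_i\omega_i^{(t)}\nabla\mathcal L_i(\hat W^{(t)}),\qquad\omega_i^{(t)}\ge0,\quad\sum_i\omega_i^{(t)}\le1.\tag{5}$$

**Theorem 4.1 (Arbitrary reweighting).** Under Assumption 3.2 and (4), w.h.p. every sequence (5) with $\|\hat W^{(t)}-W^{(t)}\|_F\le\sigma_0$ satisfies

$$\operatorname{Err}(W^{(t)})\ge(1-o(1))(1-\alpha)/2\qquad\text{for all }t\le T_{\max}.$$

The weights and perturbations may depend arbitrarily on the data and the past iterates.

**Discussion.** The theorem covers every upsampling factor, minibatch SGD, and learning-rate schedules bounded by one. Upweighting an example accelerates the memorization of its noise as much as it accelerates its contribution to the slow feature. This extends the one-step observation of [3] to the whole trajectory. It does not conflict with [1, Theorem 3.5], which models upsampling by increasing $\beta_d$ while keeping the noise fixed. The proofs of Theorems 3.5 and 4.1 are in Appendix A.5.

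## 5 Conclusion

In the CNN of [1], SAM can learn a fast and a slow feature simultaneously, and can thereby generalize where every reweighting of GD fails. This happens in an explicit window of radii with sharp endpoints. Our results require $\kappa$ to be at least polylogarithmic, so they do not recover (1) for constant $\kappa$. They also leave open the radii inside the window that violate (3), and the effects of momentum and weight decay.

## A Formal Proofs

We work on the event (G1)–(G4) of Lemma B.1, which concerns only the data and the initialization. The analysis of training is then deterministic.

### A.1 Update Rules

**Notation.** Put $\lambda_e=\alpha\beta_e^3$ and $\lambda_d=\beta_d^3$. Assumption 3.2 gives $J^C\le\kappa\le N\le M\le Z$.

Let $\xi_1,\dots,\xi_M$ be the noise patches, each multiplied by its label. Let $K$ be their Gram matrix, and let $i(q)$ be the example containing patch $q$. The *coordinates* of $W$ are

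$$a_j=\langle w_j,v_e\rangle,\qquad b_j=\langle w_j,v_d\rangle,\qquad c_{jq}=\langle w_j,\xi_q\rangle.$$

Write $A=\max_ja_j$ and $B=\max_jb_j$. The margin of example $i$ is a sum of cubes,

$$m_i=\mathbf 1\{i\text{ fast}\}\sum_j(\beta_ea_j)^3+\sum_j(\beta_db_j)^3+\sum_j\sum_{q:\,i(q)=i}c_{jq}^3.$$

Set $\ell_i=2/(1+e^{m_i})$. A hat denotes evaluation at $\hat W$, and a superscript $+$ denotes the next iteration.

We treat the general update (5). For SAM, $\omega_i=1/N$. For Theorem 4.1, we set $\rho=\sigma_0$. Define

$$p_i=\tfrac32\eta\omega_i\hat\ell_i,\qquad\pi_e=\beta_e^3\sum_{i\text{ fast}}p_i,\qquad\pi_d=\beta_d^3\sum_ip_i.$$

Differentiating the loss gives, with $r^{(0)}=0$,

$$a_j^+=a_j+\pi_e\hat a_j^2,\quad b_j^+=b_j+\pi_d\hat b_j^2,\quad r_{jq}^+=r_{jq}+p_{i(q)}\hat c_{jq}^2,\quad c_j=c_j^{(0)}+Kr_j.\tag{6}$$

Thus $a_j,b_j,r_{jq}$ are nondecreasing. The perturbation changes the vectors $a$ and $b$ by at most $\rho$ in norm, and each $c_{jq}$ by at most $2\rho$. By (G1),

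$$|c_{jq}-c_{jq}^{(0)}-r_{jq}|\le(\sigma_0/J)\max r.\tag{7}$$

In particular, $\max r\le2\max|c-c^{(0)}|$.

**Regular iterations.** Call an iteration *regular* if $\max r\le\log d$. The error in (7) is then at most $\sigma_0$, and every coordinate of $W$ and $\hat W$ is at least $-Z^2\sigma_0$. The negative cubes in any margin therefore have total size $o(1)$. If $\theta$ is the sum of the absolute values of any of the cubes in $\hat m_i$, it follows that

$$\hat\ell_i\le\min\{1+o(1),\,3e^{-\theta}\}.\tag{8}$$

Since $xe^{-x^3}\le1$, we obtain $\pi_e\hat a_j\le5$, $\pi_d\hat b_j\le5$ and $p_{i(q)}\hat c_{jq}\le5$. This verifies the step-size hypothesis of Lemma B.2 in each application below.

**SAM perturbation.** Let $g=-\frac23\nabla\mathcal L(W)$. Let $\bar\ell_e$ and $\bar\ell$ be the means of $\ell_i$ over fast examples and over all examples. Then

$$g_j=\lambda_e\bar\ell_ea_j^2v_e+\lambda_d\bar\ell b_j^2v_d+\frac1N\sum_q\ell_{i(q)}c_{jq}^2\xi_q.$$

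By (G1),

$$\|g\|^2=\lambda_e^2\bar\ell_e^2\sum_ja_j^4+\lambda_d^2\bar\ell^2\sum_jb_j^4+\frac{1+O(\sigma_0)}{N^2}\sum_{j,q}\ell_{i(q)}^2c_{jq}^4.\tag{9}$$

Since $\hat W=W-\rho g/\|g\|$,

$$\hat a_j=a_j-\frac{\rho\lambda_e\bar\ell_ea_j^2}{\|g\|},\qquad\hat b_j=b_j-\frac{\rho\lambda_d\bar\ell b_j^2}{\|g\|},\qquad\left|\hat c_{jq}-c_{jq}+\frac{\rho\ell_{i(q)}c_{jq}^2}{N\|g\|}\right|\le\rho\sigma_0.\tag{10}$$

For the last bound, Cauchy–Schwarz and (9) give $\frac1N\sum_q\ell_{i(q)}c_{jq}^2\le2\sqrt M\|g\|$, and the entries of $K-I$ are at most $J/\sqrt d$ in absolute value.

### A.2 Early Training

Through Lemma A.3, we measure coordinates in units of $\sigma_0$. We use the time $s=\frac32\eta\lambda_e\sigma_0t$ and interpolate the iterates linearly. Derivatives are one-sided, and $A_0,B_0$ denote initial values. Put

$$\varrho=\rho/\sigma_0,\quad\varrho_\pm=\rho_\pm/\sigma_0,\quad\mu=\frac1{N\lambda_e},\quad\Gamma=\sqrt{3J}\,R,\quad X=Z^5.$$

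Then $\mu\kappa\ll1$, $R=\mu\sqrt M$, $\varrho_-^4=2J\Gamma^2$ and $\varrho_+=\Gamma/\sqrt{2\log J}$. Define

$$D=\sum_ja_j^4+\kappa^{-2}\sum_jb_j^4+\mu^2\sum_{j,q}c_{jq}^4,\qquad h=\sqrt D/\varrho,$$

with $h=\infty$ for GD. By (G3) and (G4), as long as every $c_{jq}$ is within $J^{-4}$ of its initial value,

$$\mu^2\sum_{j,q}c_{jq}^4=(1+o(1))\Gamma^2.\tag{11}$$

Let $s_1$ be the first time a coordinate has absolute value $X$. We write $\pm\delta$ for an error bounded by $\sigma_0Z^k$, where $k$ is an absolute constant independent of $C$. Such an error remains $o(1)$ after multiplication by any of the powers of $Z$ that occur below.

**Lemma A.1 (Early dynamics).** On $[0,s_1]$, the coordinates $a_j,b_j$ keep their signs, and

$$\dot a_j=a_j^2\Big[\Big(1-\frac{a_j}h\Big)^2\pm\delta\Big],\qquad\dot b_j=\frac{b_j^2}\kappa\Big[\Big(1-\frac{b_j}{\kappa h}\Big)^2\pm\delta\Big],\qquad\dot c_{jq}=\mu c_{jq}^2\Big(1-\frac{\mu c_{jq}}h\Big)^2\pm\delta.$$

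*Proof.* At an iterate before $s_1$, all margins at $W$ and $\hat W$ are $\pm\delta$. Hence $\ell_i,\hat\ell_i=1\pm\delta$, and (9) gives $\|g\|=(1\pm\delta)\lambda_e\sigma_0^2\sqrt D$. Substituting (10) into (6) and using (G1) gives the formulas at the iterates.

One step has length at most $2\sigma_0$ in $s$. During it, every coordinate changes by $\pm\delta$, and $a_j,b_j$ change by factors $1\pm\delta$. Since $D\ge A_0^4\ge1$, the function $1/h$ is bounded and Lipschitz with constants $Z^{O(1)}$ in this region. The formulas therefore hold between iterates as well. ∎

**Lemma A.2 (No barrier outside the window).** In the setting of Theorem 3.3, $s_1=O(1)$ and $A(s_1)=X$. Every $b_j$ and $c_{jq}$ moves by $o(1)$ on $[0,s_1]$.

*Proof.* Work on $[0,\min\{s_1,J\}]$. Where $h\ge A/2$, we have $h\ge1$. Where $h<A/2$, we have $\dot A\ge A^4/(5h^2)$. Hence

$$\int h^{-2}\,ds\le J+\frac5{3A_0^3}\le J+1.$$

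Until some $b_j$ or $c_{jq}$ has moved by one, their speeds are $\tilde O((1+h^{-2})/\kappa)$. Their total movement is thus $\tilde O(1/\kappa)$, so none of them moves by one. By (11),

$$D=(1+o(1))\Big(\Gamma^2+\sum_ja_j^4\Big).$$

Negative $a_j$ only move toward zero. It remains to show that the interval has length $O(1)$.

*Case 1: $\varrho\le(1-\epsilon)\varrho_-$.* By (G2), there is a constant $a_*>0$ such that $I=\{j:a_j(0)\ge a_*\}$ has at least $(1-\epsilon)J/2$ elements. Let $x=\min_{j\in I}a_j$. The AM–GM inequality gives $D\ge(2-o(1))\sqrt{|I|}\,\Gamma x^2$, so

$$\Big(\frac xh\Big)^4\le(1+o(1))\frac{\varrho^4}{4|I|\Gamma^2}\le(1+o(1))(1-\epsilon)^3.$$

Thus $1/x$ decreases at a rate bounded below by a positive constant. It starts at most $1/a_*$ and stays positive, which proves the claim.

*Case 2: $\varrho\ge(1+\epsilon)\varrho_+$.* Put $A_1=100\varrho/\sqrt J$. First consider the period, possibly empty, in which $A<A_1$.

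Call $j$ small if $|a_j(0)|\le\sqrt{A_0}$. All but $o(J)$ indices are small, and $|a_j|\le2A$ for every $j$. As long as the small coordinates satisfy $|a_j|\le2\sqrt{A_0}$, we have $\sum_ja_j^4=o(J)A^4$. Consequently,

$$\Big(\frac hA\Big)^2\le(1+o(1))\frac{\Gamma^2}{\varrho^2A_0^2}+\frac{o(J)A_1^2}{\varrho^2}\le(1+\epsilon)^{-2}+o(1).$$

This gives $\dot A\ge\epsilon^2A^4/(10h^2)\ge\epsilon^2A^2/10$. The elapsed time is therefore $O(1/A_0)$, and $\int h^{-2}=O(A_0^{-3})$. A small coordinate moves by at most $\int a_j^2(3+2a_j^2/h^2)=O(1)$. Since $A_0\to\infty$, the assumed bound persists, and the whole period has length $O(1/A_0)$.

Now suppose $A\ge A_1$. Let $I=\{j:a_j(0)\ge1\}$, so that $|I|\ge J/7$, and let $x=\min_{j\in I}a_j$. If $h\notin[A/2,2A]$, then $1/A$ decreases at rate at least $1/5$. Otherwise $h\ge A_1/2$, and $|I|x^4\le\varrho^2h^2$ gives

$$(x/h)^4\le\varrho^2/(|I|h^2)<1/16.$$

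In that case $1/x$ decreases at rate at least $1/5$. Both reciprocals are positive, nonincreasing and at most one. This period therefore has length at most $10$. ∎

**Lemma A.3 (The barrier inside the window).** In the setting of Theorem 3.4,

$$s_1=(1+o(1))\kappa/B_0,\qquad A(s_1)=X,\qquad\varrho\sqrt\kappa/J\le B(s_1)\le6\varrho\sqrt\kappa.$$

On $[0,s_1]$, every $c_{jq}$ moves by $o(1)$, and $\frac d{ds}(\kappa/B)=-1+o(1)$. Moreover, $A<h<\varrho/\sqrt J$ as long as $B\le\varrho\sqrt\kappa/J$.

*Proof.* The window is nonempty, so $R\ge\log J$. Work on $[0,\min\{s_1,\kappa\}]$.

*Step 1: the noise hardly moves.* While the hypothesis of (11) holds,

$$h\ge(1-o(1))\Gamma/\varrho\ge(1+\epsilon/2)A_0.\tag{12}$$

Hence $|\dot c_{jq}|=\tilde O(\mu)$, and the total movement is $\tilde O(\mu\kappa)<J^{-4}$. Thus (11) and (12) hold throughout.

*Step 2: $h$ is almost nondecreasing.* Positive $a_j$ and $b_j$ can only increase $D$. We bound the three other contributions to $\dot D$.

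For negative $a_j$, the quantity $1/|a_j|$ increases at rate at least $1/2$, so $(1+s)|a_j(s)|\le2+|a_j(0)|$. Since $h\ge1$,

$$\frac d{ds}a_j^4\ge-8|a_j|^5(1+|a_j|)^2\ge-\frac{8(2+|a_j(0)|)^7}{(1+s)^2}.$$

By (G2), these coordinates contribute at least $-O(J)(1+s)^{-2}$.

Negative $b_j$ have size at most $J$ and speed $\tilde O(1/\kappa)$. They contribute at least $-\tilde O(\kappa^{-3})$.

Finally, $\dot c_{jq}\ge-\delta$, so (G4) implies $\sum c_{jq}^5\ge-2J\sqrt M$ throughout. The noise contributes

$$4\mu^3\sum_{j,q}c_{jq}^5\Big(1-\frac{\mu c_{jq}}h\Big)^2\pm\delta\ \ge\ -\tilde O\Big(\mu^3\sqrt M+\frac{\mu^4M}h\Big)=-\mu^2\,\tilde O\Big(R+\frac{R^2}h\Big).$$

Now $\dot h=\dot D/(2\varrho^2h)$. By (12), $2\varrho^2h\ge\varrho\Gamma\ge JR^{3/2}$ and $2\varrho^2h^2\ge R^2$. Using $s\le\kappa$ and $\mu\kappa\ll1$, we obtain

$$\dot h\ge-\frac{O(R^{-3/2})}{(1+s)^2}-\tilde O(\kappa^{-3}+\mu^2)\ge-\frac{o(1)}{(1+s)^2}.\tag{13}$$

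*Step 3: no filter crosses $h$.* We claim that $h-A>1/(2(1+s))$. This holds initially by (12). At a first time of equality, $A<h$, so Lemma A.1 gives $\dot A\le(h-A)^2+\delta$. By (13), the left derivative of $h-A-1/(2(1+s))$ is then at least

$$\frac{\frac12-\frac14-o(1)}{(1+s)^2}>0.$$

This is impossible at a first zero.

*Step 4: $h$ stays low.* Suppose $B\le\varrho\sqrt\kappa/J$. Initially $D=(1+o(1))\Gamma^2$, so $h(0)<\varrho/\sqrt J$. Suppose that $h$ reaches $\varrho/\sqrt J$. At that time $D=\varrho^4/J$.

There are $(\frac12+o(1))J$ positive $a_j$, each below $h$. The negative $a_j$ contribute $O(J)=o(\Gamma^2)$ to $D$, and the $b_j$ contribute at most $\varrho^4/J^3$. Since $\Gamma^2\le(1+\epsilon)^{-4}\varrho^4/(2J)$,

$$D\le\Big(\frac12+\frac1{2(1+\epsilon)^4}+o(1)\Big)\frac{\varrho^4}J.$$

This is a contradiction, so $A<h<\varrho/\sqrt J$.

*Step 5: the slow feature grows freely.* By (11) and AM–GM, $D\ge\Gamma B^2/\kappa$. Condition (3) gives

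$$\Big(\frac B{\kappa h}\Big)^2\le\frac{\varrho^2}{\kappa\Gamma}=\frac{\sqrt{2J}\,\varrho^2}{\kappa\varrho_-^2}=o(1).\tag{14}$$

Thus $\frac d{ds}(\kappa/B)=-1+o(1)$, and $s_1\le(1+o(1))\kappa/B_0<\kappa$. By Step 4, no coordinate reaches $X$ before $B$ reaches $\varrho\sqrt\kappa/J$. Hence $B(s_1)/B_0\to\infty$, which gives the formula for $s_1$.

*Step 6: the slow feature lifts the barrier.* We claim that $\kappa/B>10/A$ throughout. This holds initially. At equality, (14) gives $A/h=o(1)$, so the difference has derivative $9+o(1)>0$. The claim follows.

Suppose $B$ reaches $2\varrho\sqrt\kappa$ at a time $s_2\le s_1$. From then on,

$$D\ge2A^2B^2/\kappa\ge8\varrho^2A^2.$$

Therefore $A/h<1/2$, and $1/A$ decreases at rate at least $1/5$. It follows that

$$s_1-s_2\le5/A(s_2)\le\kappa/(2B(s_2)).$$

Step 5 now gives $B(s_1)\le3B(s_2)$. In all cases $B(s_1)\le6\varrho\sqrt\kappa<X$, so it is $A$ that reaches $X$. ∎

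We now return to the original units.

**Lemma A.4 (Completing the fast feature).** In either setting, let $t_1$ be the first iteration at or after $s_1$. Then $0\le T_e-t_1=O(1/(\eta\lambda_eX\sigma_0))$. Every $b_j$ and $c_{jq}$ moves by $o(\sigma_0)$ between $s_1$ and $T_e$. In particular, $\max r^{(T_e)}=o(\sigma_0)$.

*Proof.* Up to $t_1$ we have $F_e=o(1)$, and the movement from $s_1$ to $t_1$ is $o(\sigma_0)$. Consider iterations $t_1\le t<T_e$, as long as no $b_j$ or $c_{jq}$ has moved by $\sigma_0$ since $t_1$. These iterations are regular, and $|\hat b_j|,|\hat c_{jq}|\le Z^2\sigma_0$.

Since $F_e<1$, we have $\|\beta_e\hat a\|_3\le1+o(1)$. Every fast example therefore has $\hat m_i\le1+o(1)$ and $\hat\ell_i\ge1/2$. Thus $\pi_e\ge\frac34\eta\lambda_e$.

Also $\hat A\ge A/2$, where $\hat A$ denotes $\hat a_j$ at a filter attaining $A$. Lemma B.2 bounds the number of these iterations by $O(1/(\eta\lambda_eX\sigma_0))$. Each moves $b_j$ and $c_{jq}$ by $O(\eta\lambda_eZ^4\sigma_0^2)$. Their total movement is $O(\sigma_0/Z)$, so the restriction on movement never takes effect. ∎

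### A.3 Proof of Theorem 3.3

We analyze later training for Theorems 3.3 and 4.1 together. Set $t_0=T_e$ for the former and $t_0=0$ for the latter. By Lemmas A.2 and A.4, $B^{(t_0)}=(1+o(1))B^{(0)}$ in both cases. For Theorem 3.3, these lemmas also give

$$T_e=O(1/(\eta\lambda_e\sigma_0))=\tilde O(T^\star/\kappa).$$

It remains to bound $T_d$.

**Lemma A.5.** Every iteration $t\le T_{\max}$ is regular.

*Proof.* Suppose all earlier iterations are regular. By (6)–(8), Lemma B.3 applies with $n=r_{jq}$, $\hat n=|\hat c_{jq}|$ and $T=d^{\log d}$. It gives $r_{jq}^{(t)}\le(1.05\log^2d)^{1/3}\le\log d$. ∎

Let $t'$ be the first iteration with $B>J\sigma_0$, or $T_{\max}$ if that is earlier. For each slow example, define

$$U_i=\max\{c_{jq}^{(0)}+r_{jq}:j\le J,\ i(q)=i\}\ge10\sigma_0.$$

Let $\hat U_i$ be $\hat c_{jq}$ at a maximizing pair. Then $U_i^+\ge U_i+p_i\hat U_i^2$.

**Lemma A.6 (The perturbation no longer obstructs memorization).** For $t_0\le t<t'$, every slow example $i$ and every filter $j$,

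$$\hat A\ge A/2,\qquad\hat U_i\ge U_i/2,\qquad|\hat b_j-b_j|\le\sigma_0.$$

*Proof.* For Theorem 4.1, the claims follow from $\rho=\sigma_0$ and (7). Consider Theorem 3.3. The first claim follows from $A\ge X\sigma_0$. The second is immediate whenever $U_i\ge X\sigma_0$. Put $t_2=\sigma_0^{-1.1}/\eta$.

*Iterations $t\le t_2$.* We show that the fast feature keeps $\|g\|$ large. Since $\beta_eA^{(T_e)}\ge J^{-1/3}$, Lemma B.2 gives, for each fast example,

$$\sum_{T_e\le t<t'}p_i^{(t)}\le14J^{1/3}\beta_e^{-2}\le Z^2.$$

Its coefficients $r_{jq}$ are $o(\sigma_0)$ at $T_e$. While they are at most $\sigma_0$, we have $|\hat c_{jq}|\le Z^2\sigma_0$, so they increase by at most $Z^6\sigma_0^2=o(\sigma_0)$ in total. Hence $m_i=F_e+o(1)$ for fast examples.

By (6) and (8), Lemma B.3 applies with $n=\|\beta_ea\|_3$, $\hat n=\|\beta_e\hat a\|_3$ and $T=\sigma_0^{-1.1}$. It gives $m_i\le1.2\log(1/\sigma_0)$ for fast examples. Therefore

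$$\|g\|\ge\lambda_e\bar\ell_eA^2\ge\sigma_0^{1.2}/(NJ)\ge\sigma_0^{1.5}.$$

By (10), any $b_j$ or $c_{jq}$ of size at most $2X\sigma_0$ is perturbed by at most $8\rho X^2\sigma_0^{1/2}+\rho\sigma_0\le\sigma_0$. This proves the claims for $t\le t_2$.

*Iterations $t>t_2$.* While $U_i<X\sigma_0$, slow example $i$ has $\hat m_i\le o(1)$, so $p_i\ge\eta/(2N)$. By Lemma B.2, there are $O(N/(\eta\sigma_0))$ such iterations between $T_e$ and $t_2$. This number and $T_e$ are both $o(t_2)$. Hence every slow example has $U_i\ge X\sigma_0$ after $t_2$, which proves the second claim.

By (9), $\|g\|$ is now at least $X^2\sigma_0^2/(2N)$ times each of $\bar\ell_e$ and the $\ell_i$ of slow examples. The same holds for their convex combination $\bar\ell$. Equation (10) gives $|\hat b_j-b_j|\le2\rho NJ^2/X^2\le\sigma_0$. ∎

Lemmas A.6 and B.2 imply

$$\sum_{t_0\le t<t'}\pi_e^{(t)}=O(1/\sigma_0),\qquad\sum_{t_0\le t<t'}p_i^{(t)}\le1.4/\sigma_0\quad\text{for slow }i.\tag{15}$$

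By (G2) and Lemma A.6, $|\hat b_j|\le(1+o(1))B$ for every $j$. Thus $1/B-1/B^+\le(1+o(1))\pi_d$. Since $\pi_d=(\alpha/\kappa)\pi_e+\lambda_d\sum_{i\text{ slow}}p_i$, summation gives

$$\frac1{B^{(t_0)}}-\frac1{B^{(t')}}\le O\Big(\frac1{\kappa\sigma_0}\Big)+(1+o(1))\lambda_d\sum_{t_0\le t<t'}\ \sum_{i\text{ slow}}p_i^{(t)}.\tag{16}$$

For uniform weights, (8) bounds the double sum by $(\frac32+o(1))(1-\alpha)\eta t'$. If $B^{(t')}>J\sigma_0$, the left side of (16) is $(1+o(1))/(\sigma_0\sqrt{2\log J})$. Hence

$$t'\ge(1-o(1))T^\star/(1-\alpha).\tag{17}$$

Otherwise $t'=T_{\max}$, and (17) holds because $1-\alpha\ge1/N$. Finally, $F_d=o(1)$ before $t'$, so $T_d\ge t'$. ∎

### A.4 Proof of Theorem 3.4

Lemmas A.3 and A.4 give part 2 and $T_e=(1+o(1))T^\star$. In particular, $T_d>T_e$. For all $t\ge T_e$, condition (3) gives

$$B\ge2\rho,\qquad(1-\alpha)B\ge J^{C/2-1}\sigma_0.\tag{18}$$

**Lemma A.7 (Noise is never memorized).** For all $t\ge T_e$, we have $\max r\le\sigma_0$. Moreover, $\sum_{t\ge T_e}\pi_d^{(t)}\le14/B^{(T_e)}$.

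*Proof.* We use induction, starting from $\max r^{(T_e)}=o(\sigma_0)$. Under the induction hypothesis, the iterations are regular, $|c_{jq}|\le2J\sigma_0$, and noise contributes $o(1)$ to every margin at $W$ and $\hat W$.

The function $m\mapsto\log(2/(1+e^m))$ is 1-Lipschitz. Hence the $\ell_i$ agree within a factor of two among fast examples, and likewise among slow examples. Each group has at least $(1-\alpha)N$ members, so $\ell_i\le2\bar\ell/(1-\alpha)$. The same holds at $\hat W$. As $N\lambda_d\ge1$, this gives $p_i\le2\pi_d/(1-\alpha)$.

Using $\|g\|\ge\lambda_d\bar\ell B^2$ in (10), and then (18), we obtain

$$|\hat c_{jq}-c_{jq}|\le\frac{2\rho c_{jq}^2}{(1-\alpha)B^2}+\rho\sigma_0\le\sigma_0.$$

Since $B\ge2\rho$, Lemma B.2 bounds every partial sum of $\pi_d$ by $14/B^{(T_e)}$. The total increase of $r_{jq}$ is therefore

$$O\Big(\frac{J^2\sigma_0^2}{(1-\alpha)B^{(T_e)}}\Big)=o(\sigma_0).$$

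This closes the induction. ∎

*Part 1.* For $T_e\le t<T_d$, slow examples have $\hat m_i\le1+o(1)$. Hence $\pi_d\ge\frac34\eta\lambda_d(1-\alpha)$. Lemma A.7 and (18) give

$$T_d-T_e=O\Big(\frac1{\eta\lambda_d(1-\alpha)B^{(T_e)}}\Big)=o(T^\star).$$

*Part 3.* Use the units of Appendix A.2, and let $t\le(1-\epsilon)T^\star$. Lemma A.3 gives $S_d\le J$ and $S_e<h<\varrho$, where $h$ belongs to the SAM run. Equation (17), applied to GD, gives $G_d\le J$. Once GD has reached $G_e\ge X$, inequality (1) is immediate.

Before that time, Lemma A.1 applies to both runs. Put $H=\int_0^sh^{-1}\ge s/Z$. Since $1-2x\le(1-x)^2\le1-x$ on $[0,1]$,

$$\frac1{S_e}-\frac1{G_e}\ge A_0H-\delta s\ge H,\qquad\frac1{S_d}-\frac1{G_d}\le\frac{2JH/\kappa+\delta s}\kappa\le\frac H\kappa.$$

Thus $G_e-S_e\ge H>J^2H/\kappa\ge G_d-S_d$ for $s>0$, which is (1). ∎

### A.5 Proofs of Theorems 3.5 and 4.1

Let $\Pi$ project onto the orthogonal complement of $v_e,v_d,\xi_1,\dots,\xi_M$. Training never changes $\Pi w_j$. The noise contribution to a test margin is

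$$Y=\sum_{p=1}^{P-2}\sum_j\langle w_j,\xi'_p\rangle^3,$$

where the $\xi'_p\sim\mathcal N(0,Q/d)$ are independent.

**Upper bound.** By Lemma A.7, $\pi_d\to0$ as $t\to\infty$, so $\hat m_i\to\infty$ for slow examples. Their noise contribution stays bounded, and the perturbation has norm $\rho$. Hence $F_d\to\infty$, and the training loss tends to zero.

By (G1) and $|c_{jq}|\le2J\sigma_0$,

$$\|Qw_j\|^2=\|\Pi w_j\|^2+c_j^\top K^{-1}c_j\le4\sigma_0^2d.$$

Each $\langle w_j,\xi'_p\rangle$ is thus a centered Gaussian with standard deviation at most $2\sigma_0$. For $t\ge T_d$, the features contribute at least $1-o(1)$ to every test margin. An error requires one of these $J(P-2)\le Z$ Gaussians to exceed $1/Z$ in absolute value. Therefore

$$\operatorname{Err}(W^{(t)})\le2Z\exp\Big(-\frac1{8Z^2\sigma_0^2}\Big)\le e^{-1/\sigma_0}.$$

This proves part 1 of Theorem 3.5.

**Lower bounds.** By (15) and (4), the right side of (16) is

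$$O\Big(\frac{\kappa^{-1}+(1-\alpha)N\lambda_d}{\sigma_0}\Big)=o\Big(\frac1{J\sigma_0}\Big).$$

This bound does not require uniform weights. It follows that $t'=T_{\max}$ and $B^{(t')}=(1+o(1))B^{(0)}$. Hence $|F_d|\le\lambda_dJ^4\sigma_0^3$ at every $t\le T_{\max}$.

Keeping only the third Hermite component from one noise patch gives

$$\mathbb EY^2\ge\frac6{d^3}\Big\|\sum_j(Qw_j)^{\otimes3}\Big\|_F^2\ge\frac6{d^3}\sum_{j,k}\langle\Pi w_j,\Pi w_k\rangle^3\ge\sigma_0^6.$$

The second inequality holds because $\Pi^{\otimes3}$ is a contraction, and the third follows from (G1). Lemma B.4 and $\lambda_d\le1/\kappa$ give

$$\Pr[|Y|\le|F_d|]=\tilde O(\lambda_d^{1/3})=o(1).$$

The variable $Y$ is symmetric. A test example without the fast feature has margin $F_d+Y$, so it is misclassified with probability $\frac12\pm o(1)$. Such examples have probability $1-\alpha$. This proves part 2 of Theorem 3.5 and Theorem 4.1. ∎

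## B Auxiliary Lemmas

**Lemma B.1 (Data and initialization).** W.h.p. the following hold at $t=0$. In (G2)–(G4), coordinates are in units of $\sigma_0$.

- **(G1)** Every entry of $K-I$ and of $\big(\langle\Pi w_j,\Pi w_k\rangle/(\sigma_0^2d)\big)_{j,k}-I$ has absolute value at most $J/\sqrt d$.
- **(G2)** Each of $A$, $B$, $\max_j|a_j|$ and $\max_j|b_j|$ equals $(1+o(1))\sqrt{2\log J}$. The empirical distribution function of the $a_j$ is uniformly within $o(1)$ of the standard normal one. Also $\sum_j(2+|a_j|)^7=O(J)$.
- **(G3)** All $|c_{jq}|\le J$, and $\max_jc_{jq}\ge10$ for every $q$.
- **(G4)** $\sum_{j,q}c_{jq}^4=(1+o(1))3JM$ and $|\sum_{j,q}c_{jq}^5|\le J\sqrt M$.

*Proof.* Bernstein's inequality and a union bound show that the entries in (G1) deviate from their means by $O(\sqrt{\log d/d})$. The means are $O(M/d)$, and $M\le\sqrt d$. This proves (G1).

The $a_j,b_j$ are independent standard normals. Gaussian tail estimates, the Glivenko–Cantelli theorem and the law of large numbers give (G2).

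Condition on data for which $K$ satisfies (G1). The vectors $c_j$ are then independent with law $\mathcal N(0,K)$. A union bound shows that (G3) fails with probability at most $Me^{-\Omega(J)}=o(1)$.

For $k\in\{4,5\}$, Wick's formula gives $\operatorname{Cov}(c_{jq}^k,c_{jq'}^k)=O(|K_{qq'}|)$. Both sums in (G4) therefore have variance $O(JM)$. Their means are $(1+o(1))3JM$ and zero, so Chebyshev's inequality proves (G4). ∎

**Lemma B.2 (Tensor power bound; cf. [11]).** Suppose that, for $t_0\le t<t'$,

$$x_t>0,\qquad x_{t+1}\ge x_t+\pi_t\hat x_t^2,\qquad\hat x_t\ge x_t/2,\qquad0\le\pi_t\hat x_t\le5.$$

Then $\sum_{t_0\le t<t'}\pi_t\le14/x_{t_0}$.

*Proof.* We have $x_{t+1}\ge x_t+\pi_tx_t^2/4$ and $\pi_tx_t\le10$. Hence

$$\frac1{x_t}-\frac1{x_{t+1}}\ge\frac{\pi_t}{4+\pi_tx_t}\ge\frac{\pi_t}{14}.$$

Summing over $t$ proves the claim. ∎

**Lemma B.3 (Logarithmic growth).** Let $\eta\le1$, $n_0\le1$ and $\eta t'\le T$. Suppose that, for $t<t'$,

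$$n_{t+1}\le n_t+5\eta\hat n_t^2e^{-\hat n_t^3},\qquad\hat n_t\ge\max\{n_t-1,0\}.$$

If $T$ exceeds an absolute constant, then $n_{t'}^3\le1.05\log T$.

*Proof.* Put $n_*=(1.02\log T)^{1/3}$. Every increment is at most $5$. For large $T$, an increment starting from $n_t\ge n_*$ is at most $\eta/T$. Thus $n_{t'}\le n_*+6\le(1.05\log T)^{1/3}$. ∎

**Lemma B.4 (Carbery–Wright [16]).** There is an absolute constant $C_0$ such that every nonzero polynomial $Y$ of degree at most three in independent standard Gaussian variables satisfies

$$\Pr\big[|Y|\le u(\mathbb EY^2)^{1/2}\big]\le C_0u^{1/3}\qquad\text{for all }u>0.$$
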